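# Asymptotic Theory for the Brown-Resnick Approximation of Gaussian Block Maxima in Total Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

The pointwise maximum of $m$ independent Gaussian fields is commonly modelled by a Brown-Resnick process. We determine when $k$ such block maxima, observed at every site, are close in total variation to $k$ draws from this model, so that every statistical procedure behaves as if the model were correct. For fields with a doubling metric we bound the Hellinger distance from above and below through one local quantity, the share of the variance at a site that nearby increments explain. For Matérn-type fields of smoothness $\nu$ the bounds match and give the exact order of the admissible number of blocks. For a fixed field on $[0,1]^p$, the approximation holds for one block if and only if $p/4<\nu<2-p/4$. We also find the exact order of the distance to the class of all max-stable laws with unit-scale Gumbel margins. When $\nu<1$, no max-stable law, whatever its margins, improves on the order attained by the Brown-Resnick process.

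## 1 Introduction

The block maxima method divides $n=km$ observations into $k$ blocks of size $m$ and treats the $k$ maxima as a sample from a max-stable law. More blocks reduce the variance, but they also expose the error in this approximation. Dombry and Ferreira (2019) quantified the trade-off for univariate maximum likelihood. Flury, Hannig and Smith (2024) did so for a Gaussian pair whose correlation tends to one with $m$. They found the maximum likelihood estimator of the Hüsler-Reiss parameter to be asymptotically normal for $k=O(\log^2m)$, and suggested Brown-Resnick processes as an application. For such a process two questions come first. Are the block maxima of a whole field statistically indistinguishable from the model? If so, for how many blocks?

Let $X,X_1,X_2,\dots$ be independent copies of a centered Gaussian field on a set $T$, with unit variance and correlation $\rho$. The field may depend on $m$, but need not. Write $\phi$, $\Phi$ and $\Psi=1-\Phi$ for the standard normal density, distribution function and tail. Define $b$ by $b=m\phi(b)$, so that $b^2\sim2\log m$. We compare the laws $P$ and $H$ of

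$$
M(t)=b\Big(\max_{i\le m}X_i(t)-b\Big),\qquad \eta(t)=\max_{i\ge1}\Big\{U_i+bX_i(t)-\frac{b^2}2\Big\},
$$

where the $U_i$ form an independent Poisson process with intensity $e^{-u}du$. The field $\eta$ is the Brown-Resnick process with variogram $2b^2(1-\rho)$. It is also known as the geometric Gaussian model (Davison, Padoan and Ribatet, 2012), and its finite-dimensional laws are Hüsler-Reiss.

Weak convergence of $M$ was proved by Hüsler and Reiss (1989) for finitely many sites, and by Brown and Resnick (1977) and Kabluchko, Schlather and de Haan (2009) for processes on shrinking windows; see also Kabluchko (2011). Rates for the distribution function are due to Hall (1979) at one site, and to Liao and Peng (2014) and Hashorva, Peng and Weng (2016) at two. These results do not control likelihoods. The use of the Hellinger distance for that purpose is developed for univariate extremes by Reiss (1989). De Haan and Peng (1997) and Falk, Padoan and Rizzelli (2020) obtain convergence in total variation for a fixed distribution in a fixed dimension. The likelihood theory of Dombry, Engelke and Oesting (2016) and Chenavier and Robert (2022) takes the max-stable model to be exact.

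We obtain two-sided Hellinger bounds that do not depend on the number of sites. They reveal an obstruction that weak convergence does not see. A max-stable process makes the shape of a peak independent of its height, whereas higher Gaussian peaks are sharper. A smooth field reveals too much through the shape of each peak. A rough field reveals little at each peak, but has too many peaks. Only intermediate smoothness survives. In the plane the range is $1/2<\nu<3/2$, and in dimension four or more it is empty.

Section 2 computes the likelihood ratio between the Gaussian and Hüsler-Reiss intensities. Section 3 proves the general bounds. Section 4 evaluates them for stationary fields and derives the admissible number of blocks. The remaining estimates are proved in the appendix.

## 2 Likelihood Ratios Under the Hüsler-Reiss Model

Put $d(s,t)^2=b^2\,\mathrm{Var}(X_s-X_t)$, and let $B(t,r)$ be the closed $d$-ball. Our standing assumption is **doubling**: every ball of radius $2r$ can be covered by $K$ balls of radius $r$. Fix a maximal set $o_1,\dots,o_N$ of sites with mutual distances greater than 1. Partition $T$ into cells $T_j$ with $o_j\in T_j\subset B(o_j,1)$.

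For $S\subset T$, define

$$
v(S)=\inf\Big\{\mathrm{Var}\sum_{s\in S}w_sX_s:\ \sum_s w_s=1\Big\},\qquad \kappa(S)=1-v(S),
$$

where the weights are real and finitely supported. For any $t\in S$, $\kappa(S)$ is the variance of the projection of $X_t$ onto the span of the increments on $S$. Our bounds are stated in terms of

$$
\varepsilon_j(r)=\kappa\big(B(o_j,r)\big)+b^{-2}.
$$

Positive constants $c,C$ may change between lines. They depend only on $K$, and on the parameters $R$ and $v_0$ of Theorem 1 where these occur. We always take $m$ large in terms of the same quantities.

For finite measures let $h^2(\alpha,\alpha')=\int(\sqrt{d\alpha}-\sqrt{d\alpha'})^2$, and let $\|\cdot\|$ be the total variation norm. We use the following standard facts (Reiss, 1989, 1993).

- Measurable maps do not increase $h$. Also $h^2$ is jointly convex and $h^2(\alpha,\alpha')\le\|\alpha-\alpha'\|$.
- Poisson processes with intensities $\alpha,\alpha'$ are at distance at most $h(\alpha,\alpha')$.
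- For probability laws, $h^2(Q^{\otimes k},Q'^{\otimes k})\le kh^2(Q,Q')$. Moreover $\|Q^{\otimes k}-Q'^{\otimes k}\|\to0$ if and only if $kh^2(Q,Q')\to0$.

In Lemmas 1 to 7, $T$ is finite. Let $\mu$ be $m$ times the law of $b(X-b)$. Let $\Lambda$ be the image of $e^{-u}du\otimes\mathbb P$ under $u+bX-b^2/2$. For an intensity $\alpha$ on $\mathbb R^T$, let $P_\alpha$ be the law of the pointwise maximum of a Poisson process with intensity $\alpha$, the empty maximum being $-\infty$. Thus $H=P_\Lambda$.

For a base site $o$ put $W_s=b(X_s-X_o)$. Tilting by $e^{bX_o-b^2/2}$ gives the usual representation of $\Lambda$ as the image of $e^{-x}dx\otimes\mathbb P$ under

$$
\xi_s=x+W_s-d(s,o)^2/2. \tag{1}
$$

Write $w(S)=b\,\mathbb E\max_SX$. Doubling, Dudley's entropy bound and Gaussian concentration (Ledoux and Talagrand, 1991) give, for $r\ge1$,

$$
\#\{i:o_i\in B(o,r)\}\le Cr^C,\qquad w(B(o,r))\le Cr,\qquad \mathbb E\exp\Big(c\max_{B(o,r)}W^2/r^2\Big)\le 2. \tag{2}
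$$

These are the only consequences of doubling used for finite $T$. The first lemma shows that $\mu$ and $\Lambda$ differ in a single linear direction.

**Lemma 1.** *Let $S\subset T$, $v=v(S)$ and $\kappa=\kappa(S)$. Let $\bar X=\sum w_sX_s$ attain $v$, and put $A(\xi)=b^{-1}\sum w_s\xi_s+\kappa b$. If $v>0$, the $S$-margin of $\mu$ has density*

$$
\varrho_S(\xi)=v^{-1/2}\exp\{-A(\xi)^2/(2v)\}
$$

*with respect to the $S$-margin of $\Lambda$. If $v=0$, then $\mu$ is concentrated on $\{A=0\}$. In (1) with $o\in S$, we have $A=x/b+\sqrt\kappa\,Z$, where $Z$ is standard normal.*

*Proof.* By minimality $\bar X$ is uncorrelated with all increments on $S$. Hence $\mathrm{Cov}(\bar X,X_s)=v$, and $\bar X$ is independent of $(X_s-\bar X)_{s\in S}$. Under both measures a point therefore has the form $z+b(X-\bar X)$, with a scalar $z$ and an independent mark $X-\bar X$.

Put $y=b+z/b$. The intensity of $z$ is $v^{-1/2}\exp\{b^2/2-y^2/(2v)\}$ under $\mu$, and $\exp\{-z-\kappa b^2/2\}$ under $\Lambda$. The ratio is $v^{-1/2}\exp\{-(y-vb)^2/(2v)\}$, and $y-vb=A$. If $v=0$, then $A=\bar X=0$ under $\mu$.

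Finally, $\sum w_sd(s,o)^2/2=\kappa b^2$. So (1) gives $A=x/b+\bar X-X_o$, and $\mathrm{Var}(\bar X-X_o)=\kappa$. ∎

The next two lemmas are proved in the appendix.

**Lemma 2.** *Let $\alpha\in\{\Lambda,\mu\}$.*

*(a) For $u\ge w(S)$, $\ \alpha(\max_S\xi>u)\le e^{w(S)-u}$.*

*(b) If $S,S'$ are at distance $D$ and $u,u'\ge0$, then*

$$
\alpha\Big(\max_S\xi>-u,\ \max_{S'}\xi>-u'\Big)\le\exp\{u+u'+w(S)+w(S')-D^2/16\}.
$$

*(c) For $0\le u\le b$ and every $j$, $\ \alpha(\min_{T_j}\xi\ge-u)\ge ce^u$.*

**Lemma 3.** *On any union of $n$ cells, the margins of $P$ and $P_\mu$ satisfy $h^2\le nm^{-1/3}$.*

## 3 Approximation Under the Misspecified Model

We compare $P$ with $H$ and with two classes of competitors. Let $\mathcal G$ consist of the laws on $\mathbb R^T$ for which two independent draws satisfy

$$
\zeta\vee\zeta'\overset{d}{=}(\psi_t(\zeta_t))_{t\in T}
$$

for some nondecreasing maps $\psi_t$. This includes every max-stable law, with arbitrary site-dependent generalized extreme value margins. Let $\mathcal G_0$ be the subclass with $\psi_t(y)=y+\log2$. It contains every max-stable law with unit-scale Gumbel margins.

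**Theorem 1.** *Assume doubling and fix $R\ge1$.*

*(a) The Brown-Resnick law satisfies*

$$
c\min\Big\{1,\sum_{j=1}^N\varepsilon_j(R)^2\Big\}\le h^2(P,H)\le C\sum_{j=1}^N\sum_{r=1}^\infty e^{-cr^2}\varepsilon_j(r)^2 .
$$

*(b) If $v(T)\ge v_0>0$, then*

$$
c\min\Big\{1,\frac1{b^2}\sum_{j=1}^N\varepsilon_j(R)\Big\}\le\inf_{G\in\mathcal G_0}h^2(P,G)\le\frac C{b^2}\sum_{j=1}^N\sum_{r=1}^\infty e^{-cr^2}\varepsilon_j(r).
$$

*The upper bound holds for the explicit max-stable process (9).*

*(c) Let $N'$ be the number of $j$ for which some site $t_j$ has $1/R\le d(o_j,t_j)\le R$. Then*

$$
\inf_{G\in\mathcal G}h^2(P,G)\ge c\min\{1,N'/b^4\}.
$$

**Remark 1.** If $T$ has bounded diameter, as in the classical limit theorems, then (a) reads

$$
h(P,H)\asymp\kappa(T)+1/\log m .
$$

For two sites, $\kappa=(1-\rho)/2$. In the setting of Flury, Hannig and Smith (2024), $k=o(\log^2m)$ is therefore necessary and sufficient for the whole sample of maxima to be asymptotically Hüsler-Reiss. By (c), no other max-stable model permits more blocks. This differs from the univariate case, where adjusting the shape parameter improves the uniform error from $1/\log m$ to $1/\log^2m$ (Cohen, 1982).

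We prepare the proof with four lemmas. On a large domain $\varrho_T$ is far from 1, but a field is visible in the maximum only near its peak. The first lemma exploits this.

**Lemma 4.** *Fix $f\in\mathbb R^T$ and sets $B_1\subset\dots\subset B_n=T$. Let $\mathcal F_r$ be generated by $\xi|_{B_r}$, and let*

$$
F_r=\{\xi_t>f_t\text{ for some }t\notin B_r\}.
$$

*Let $\alpha$ be a finite measure, $0\le L\in L^4(\alpha)$ and $L_r=\mathbb E_\alpha[L\mid\mathcal F_r]$. The images of $\alpha$ and $L\alpha$ under $y=(\xi-f)_+$ are at Hellinger distance at most*

$$
\|L_1-1\|_2+4\sum_{r<n}\|L_{r+1}-L_r\|_4\,\alpha(F_r)^{1/4}.
$$

*Proof.* Since $|\sqrt z-1|\le|z-1|$, the distance is at most the supremum of $\int g(y)(L-1)\,d\alpha$ over $\|g(y)\|_2\le1$. Put

$$
p_r=\mathbb E_\alpha[1_{F_r}\mid\mathcal F_r],\qquad g_r=g(y1_{B_r})\,1\{p_r\le1/2\}.
$$

Then $g_r$ is $\mathcal F_r$-measurable, and

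$$
\|g_r\|_2^2\le2\int g(y1_{B_r})^2(1-p_r)\,d\alpha=2\int_{F_r^c}g(y)^2\,d\alpha\le2 .
$$

Also $g_r=g(y)$ outside $F_r\cup\{p_r>1/2\}$, a set of measure at most $3\alpha(F_r)$. The martingale property gives

$$
\int g(y)(L-1)\,d\alpha=\int g(y)(L_1-1)\,d\alpha+\sum_{r<n}\int(g(y)-g_r)(L_{r+1}-L_r)\,d\alpha .
$$

Apply Hölder's inequality, noting that $(1+\sqrt2)3^{1/4}<4$. ∎

For $f\in\mathbb R^T$, let $\alpha^f$ be the image under $(\xi-f)_+$ of $\alpha$ restricted to $\{\xi\not\le f\}$. Put

$$
u_i=\max\Big\{0,-\min_{T_i}f\Big\},\qquad S_j=\sum_i\exp\{2u_i-d(o_i,o_j)^2/64\}.
$$

The next lemma lets half of the Poisson points supply the threshold $f$.

**Lemma 5.** *Let $\alpha,\alpha'$ be intensities that satisfy Lemma 2(c) and are finite on each $\{\xi\not\le f\}$. Suppose that, for some numbers $e_j\ge0$, we have $h^2(\alpha^f,\alpha'^f)\le\sum_jS_je_j$ whenever all $u_i\le b$. Then*

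$$
h^2(P_\alpha,P_{\alpha'})\le C\sum_j(e_j+b^{-4}).
$$

*Proof.* Let $f$ have law $P_{\alpha/2}$. We obtain $P_\alpha$ by adding to $f$ the maximum of 0 and the points of a Poisson process with intensity $\alpha^f/2$. Using $\alpha'^f/2$ instead gives $P_{(\alpha+\alpha')/2}$.

By Lemma 2(c), $\mathbb P(u_i>u)\le\exp(-ce^u)$ for $0\le u\le b$. Thus $\mathbb E[S_j;\max_iu_i\le b]\le C$ by (2). Convexity gives

$$
h^2(P_\alpha,P_{(\alpha+\alpha')/2})\le C\sum_je_j+2N\exp(-ce^b).
$$

Exchange $\alpha$ and $\alpha'$ and use the triangle inequality. ∎

For the lower bounds we must show that taking a maximum cannot hide a difference between intensities. We adapt the series inversion used for compound Poisson sums (Buchmann and Grübel, 2003).

**Lemma 6.** *Suppose $\alpha$ and $\alpha'$ give mass at most $1/4$ to $\{\max_B\xi>u\}$. Let $E\subset\{\min_B\xi>u\}$ depend only on $\xi|_B$. There is an event $\mathcal A$, depending on the maximum $\zeta$ only through $(\zeta-u)_+|_B$, such that*

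$$
|P_\alpha(\mathcal A)-P_{\alpha'}(\mathcal A)|\ge|\alpha(E)-\alpha'(E)|/6 .
$$

*Proof.* Finite signed measures on $[0,\infty)^B$ form a commutative Banach algebra under convolution with respect to $\vee$, with unit $\delta_0$. Let $\sigma$ be the image of $\alpha$, restricted to $\{\max_B\xi>u\}$, under $(\xi-u)_+|_B$. Put $\tau=\sigma-\|\sigma\|\delta_0$, and define $\tau'$ likewise.

The two laws of $(\zeta-u)_+|_B$ are $e^\tau$ and $e^{\tau'}$. Since $\|\tau\|,\|\tau'\|\le1/2$, we have $\|\tau^n-\tau'^n\|\le n2^{1-n}\|\tau-\tau'\|$. Hence

$$
\|e^\tau-e^{\tau'}\|\ge(2-e^{1/2})\|\tau-\tau'\|\ge|\alpha(E)-\alpha'(E)|/3 .
$$

The last step holds because no coordinate is censored on $\{\min_B\xi>u\}$. Some event attains half of the norm on the left. ∎

The last lemma adds up local differences. Its coupling is of the kind used by Dombry and Eyi-Minko (2012).

**Lemma 7.** *Let $Q,Q'$ be probability laws, let $\mathcal A_j$ be events indexed by $J\subset\{1,\dots,N\}$, and put $\Delta_j=Q(\mathcal A_j)-Q'(\mathcal A_j)$. Suppose that under each law the events can be jointly realized from a field $\zeta$ with law $P_\Lambda$, $P_\mu$ or $P_{2\mu}$, with $\mathcal A_j$ depending only on $\zeta\vee(-2)$ on $B(o_j,R)$. Then*

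$$
h^2(Q,Q')\ge c\min\Big\{1,\sum_{j\in J}\Delta_j^2\Big\}.
$$

*Proof.* The event $\mathcal A_j$ is determined by the Poisson points in $E_j=\{\max_{B(o_j,R)}\xi>-2\}$. Recomputing $\mathcal A_i$ without the points in $E_j$ makes it independent of $\mathcal A_j$. This changes it only if $E_i\cap E_j$ contains a point. By Lemma 2(b), the covariance of the two indicators is at most $Ce^{-cd(o_i,o_j)^2}$ in absolute value.

Put $Y=\sum\Delta_j1_{\mathcal A_j}$ and $\sigma=\sum\Delta_j^2$. The two means of $Y$ differ by $\sigma$, and by (2) both variances are at most $C\sigma$. Center $Y$ at the midpoint of its means. The Cauchy-Schwarz inequality then gives $\sigma^2\le h^2(Q,Q')(4C\sigma+\sigma^2)$. ∎

*Proof of Theorem 1.* The Hellinger distance on $\mathbb R^T$ is the supremum over finite-dimensional margins, and $\kappa(S)$ is the supremum over finite subsets. Moreover (2) passes to subsets containing the $o_j$. We may therefore take $T$ finite. The upper bound in (b), including its passage to infinite $T$, is proved in the appendix.

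**Upper bound in (a).** Fix $f$ with all $u_i\le b$, and let $E_j=\{\xi_t>f_t\text{ for some }t\in T_j\}$. Let $h_j$ be the distance between the images of $\Lambda|_{E_j}$ and $\mu|_{E_j}$ under $(\xi-f)_+$. Every nonzero excess is nonzero on some cell, so

$$
h^2(\Lambda^f,\mu^f)\le\sum_jh_j^2 .
$$

Fix $j$, put $B_r=B(o_j,r)$, and define $F_r$ as in Lemma 4. Apply Lemma 2(b) to $T_j$ and $T_i$, and sum over $d(o_i,o_j)>r-1$. For $\alpha\in\{\Lambda,\mu\}$ we obtain

$$
\alpha(E_j)\le Ce^{2u_j}\le CS_j,\qquad\alpha(E_j\cap F_r)\le CS_je^{-cr^2}. \tag{3}
$$

Use (1) with base site $o_j$, and let $Z$ be the normal variable of Lemma 1 for $B_r$. For a constant $C_1$ set

$$
\Xi_r=\Big(1+|x|+|Z|+\max_{B_r}|W|\Big)^2e^{C_1|x|/b+C_1|Z|}.
$$

On $E_j$ we have $x>-u_j-\max_{B_1}|W|$. Integrating first in $x$, and then using Hölder's inequality and (2), gives

$$
\int_{E_j}\Xi_r^{\,l}\,d\Lambda\le Cr^{2l}e^{2u_j},\qquad l=2,4,8. \tag{4}
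$$

If $\kappa(B_1)>1/2$, then $h_j^2\le\Lambda(E_j)+\mu(E_j)\le CS_j\varepsilon_j(1)^2$. Otherwise let $n$ be the largest integer at most $2b+1$ with $\kappa(B_n)\le1/2$. Either $B_n=T$ or $\varepsilon_j(n+1)>1/2$. By (3), setting the excess to zero outside $B_n$ changes each image measure by at most $CS_je^{-c(n+1)^2}\varepsilon_j(n+1)^2$ in total variation, and hence in $h^2$.

On $B_n$ apply Lemma 4 with $\alpha=\Lambda|_{E_j}$ and $L=\varrho_{B_n}$. Since $E_j\in\mathcal F_1$, we have $L_r=\varrho_{B_r}$. By Lemma 1,

$$
|L_r-1|\le C(\kappa(B_r)+A^2)\le C\varepsilon_j(r)\,\Xi_r .
$$

The sequence $\varepsilon_j(r)$ is nondecreasing. So (3), (4) and the Cauchy-Schwarz inequality yield, in every case,

$$
h_j^2\le CS_j\sum_re^{-cr^2}\varepsilon_j(r)^2 .
$$

Lemmas 5 and 3 finish the bound, because $\varepsilon_j(1)^2\ge b^{-4}$.

**Lower bound in (a).** Fix $j$. Put $B=B(o_j,R)$, $u=w(B)+2$ and $\varepsilon=\varepsilon_j(R)$, and take $A,\kappa,v$ for $B$. Define

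$$
E=\Big\{\min_B\xi>u,\ \ b^{-1}+2\sqrt\kappa\le A\le4\Big\}. \tag{5}
$$

Choose $C_0>0$ so that $\min_B(W_s-d(s,o_j)^2/2)>-C_0$ with probability at least $0.99$. Since $\mathbb P(2\le Z\le3)>0.02$, integrating (1) over $x\in[u+C_0,u+C_0+1]$ gives $\Lambda(E)\ge c$.

If $v>0$, then $-\log v\le\kappa/v$, so on $E$

$$
\log\varrho_B\le\frac{\kappa-b^{-2}-4\kappa}{2v}\le-\frac\varepsilon2 .
$$

If $v=0$, then $\mu(E)=0$. In both cases $\Lambda(E)-\mu(E)\ge c\varepsilon$. Lemmas 2(a) and 6 give an event $\mathcal A_j$ whose probabilities under $H$ and $P_\mu$ differ by at least $c\varepsilon_j(R)$.

Since $\varepsilon_j(R)^2\ge b^{-4}$, we can choose $J$ with $|J|\le b^4+1$ and $\sum_J\varepsilon_j(R)^2\ge\min\{1,\sum_j\varepsilon_j(R)^2\}$. Restrict all laws to $\bigcup_JB(o_j,R)$. Lemma 7 gives the claimed bound for $P_\mu$. On these sites Lemma 3 gives

$$
h^2(P,P_\mu)\le Cb^4m^{-1/3}=o(b^{-4}),
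$$

so the bound holds for $P$. The same selection of $J$ lets us replace $P$ by $P_\mu$ in the remaining two lower bounds.

**Lower bound in (b).** For $G\in\mathcal G$ with maps $\psi$, and with $\psi_t(-\infty)=-\infty$, the triangle inequality gives

$$
h(P_{2\mu},\psi P_\mu)\le(1+\sqrt2)\,h(P_\mu,G). \tag{6}
$$

For $G\in\mathcal G_0$ the left side equals $h(P_{\mu'},P_\mu)$, where $\mu'=2\mu(\cdot+\log2)$. This intensity also satisfies Lemma 2(a), and its $B$-margin has $\Lambda$-density $\varrho_B(\xi+\log2)$.

On the set (5) we have $A\ge\sqrt\varepsilon$ and $\varrho_B\ge e^{-8/v_0}$. Hence $\mu(E)\ge c$ and

$$
\mu'(E)\le\mu(E)\exp\{-\sqrt\varepsilon\log2/b\}.
$$

Lemma 6 gives events with $|\Delta_j|\ge c\sqrt{\varepsilon_j(R)}/b$, and Lemma 7 applies.

**Lower bound in (c).** By (6) it suffices to separate $Q=P_{2\mu}$ from $Q'=\psi P_\mu$. Let $\Psi(b')=2\Psi(b)$ and $z_0=b(b'-b)$, so that $z_0\to-\log2$. For $(s,t)=(o_j,t_j)$ consider the three events

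$$
\{y_s\le0\},\qquad\{y_t\le0\},\qquad\{y_s\le0,\ y_t\le0\}.
$$

Let $\zeta$ have law $P_\mu$. Each of the first two events has $Q$-probability $e^{-2m\Psi(b)}=\mathbb P(\zeta_s\le z_0)$. Under $Q'$ they are, up to null sets, $\{\zeta_s\le z_s\}$ and $\{\zeta_t\le z_t\}$ for some thresholds $z_s,z_t$. If any such threshold differs from $z_0$ by more than 1, then $h(Q,Q')\ge c$ and we are done. We may thus assume that all thresholds exceed $-2$.

Put $\beta^2=(1-\rho(s,t))/(1+\rho(s,t))$, so that $\beta\asymp1/b$, and let

$$
\theta(y)=\frac{\mathbb P(X_s\vee X_t>y)}{\Psi(y)}=2\,\mathbb E[\Phi(\beta X_s)\mid X_s>y].
$$

For $y\in[b',b]$, the contribution of $\{X_s>y+1/b\}$ shows that

$$
\theta'(y)=\frac{2\phi(y)}{\Psi(y)}\,\mathbb E[\Phi(\beta X_s)-\Phi(\beta y)\mid X_s>y]\ge\frac cb .
$$

Hence $\theta(b)-\theta(b')\ge c/b^2$.

The third event has $Q$-probability $e^{-2m\Psi(b)\theta(b)}$. Its $Q'$-probability differs from $\mathbb P(\zeta_s\vee\zeta_t\le z_0)=e^{-2m\Psi(b)\theta(b')}$ by at most the sum of the discrepancies of the first two events. Since $m\Psi(b)\to1$, one of the three events has $|\Delta_j|\ge c/b^2$. Lemma 7 completes the proof. ∎

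## 4 Stationary Fields and the Choice of Block Size

Let $X$ be a fixed stationary field on $\mathbb R^p$ whose spectral density satisfies

$$
g(\omega)\asymp(1+|\omega|)^{-p-2\nu},\qquad\nu>0. \tag{7}
$$

This covers the Matérn family (Stein, 1999) and the correlations $\exp(-|t|^{2\nu})$ with $\nu<1$. Constants now depend only on $p$, $\nu$ and the bounds in (7). On bounded sets $1-\rho(t)\asymp\gamma(|t|)$, with $\gamma$ as in Table 1. Define the width $a$ of a peak by $b^2\gamma(a)=1$.

| | $\gamma(\delta)$ | $q(\delta)$ | order of $a$ | order of $q(a)$ |
|---|---|---|---|---|
| $\nu<1$ | $\delta^{2\nu}$ | $\delta^{2\nu}$ | $(\log m)^{-1/(2\nu)}$ | $1/\log m$ |
| $\nu=1$ | $\delta^2\log(2+1/\delta)$ | $\delta^2\log^2(2+1/\delta)$ | $(\log m\log\log m)^{-1/2}$ | $\log\log m/\log m$ |
| $1<\nu<2$ | $\delta^2$ | $\delta^{4-2\nu}$ | $(\log m)^{-1/2}$ | $(\log m)^{\nu-2}$ |
| $\nu=2$ | $\delta^2$ | $1/\log(2+1/\delta)$ | $(\log m)^{-1/2}$ | $1/\log\log m$ |
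| $\nu>2$ | $\delta^2$ | $1$ | $(\log m)^{-1/2}$ | $1$ |

*Table 1: Local scales under (7).*

**Theorem 2.** *Assume (7), and let $T=[0,\ell]^p$ with $a\le\ell\le1$. Put $N_m=(\ell/a)^p$. Then, uniformly in $\ell$,*

$$
h^2(P,H)\asymp\min\{1,N_m\,q(a)^2\},\qquad\inf_{G\in\mathcal G_0}h^2(P,G)\asymp\min\Big\{1,\frac{N_m\,q(a)}{\log m}\Big\}.
$$

*In particular, for any $k=k_m\ge1$,*

$$
\|P^{\otimes k}-H^{\otimes k}\|\to0\quad\Longleftrightarrow\quad kN_m\,q(a)^2\to0. \tag{8}
$$

*If $\nu<1$, then also $\inf_{G\in\mathcal G}h^2(P,G)\asymp h^2(P,H)$.*

The proof needs one more lemma, proved in the appendix.

**Lemma 8.** *A Euclidean ball of radius $\delta$ has $\kappa\le Cq(\delta)$. Three collinear points with equal spacing $\delta\le1/2$ have $\kappa\ge cq(\delta)$. Also $v([0,1]^p)\ge c$.*

*Proof of Theorem 2.* We have $d(s,t)^2\asymp\gamma(|s-t|)/\gamma(a)$. For $\delta\le\delta'$, the ratio $\gamma(\delta')/\gamma(\delta)$ lies between $(\delta'/\delta)^{\nu\wedge1}$ and $(\delta'/\delta)^2$. Hence doubling holds uniformly, $N\asymp N_m$, and $B(o_j,r)$ lies in a Euclidean ball of radius $Cr^Ca$.

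Since $q(\delta)\le(\delta/a)^2q(a)$ for $\delta\ge a$, and $q(a)\ge cb^{-2}$, Lemma 8 gives $\varepsilon_j(r)\le Cr^Cq(a)$.

Each $o_j$ lies on a segment of length $a$ inside $T$. For a suitable constant $R$, the endpoints and midpoint of this segment show that $\varepsilon_j(R)\ge cq(a)$ and $N'=N$. Now apply Theorem 1. ∎

On the fixed domain $[0,1]^p$, condition (8) becomes

$$
k=o\big((\log m)^{2-p/(2\nu)}\big)\quad(\nu<1),\qquad k=o\big((\log m)^{4-2\nu-p/2}\big)\quad(1<\nu<2).
$$

For $\nu\ge2$ it fails even for one block. Table 2 lists the values of $\nu$ for which one block can be approximated.

| $p$ | by the Brown-Resnick law $H$ | by some law in $\mathcal G_0$ |
|---|---|---|
| 1 | $1/4<\nu<7/4$ | $\nu>1/4$ |
| 2 | $1/2<\nu<3/2$ | $1/2<\nu\le2$ |
| 3 | $3/4<\nu<5/4$ | $3/4<\nu<3/2$ |
| $\ge4$ | none | none |

*Table 2: Necessary and sufficient conditions for approximation in total variation on $[0,1]^p$.*

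On the classical window $\ell\asymp a$, the condition $k=o(\log^2m)$ from two sites remains correct for the entire path exactly when $\nu<1$. It tightens to $k=o((\log m)^{4-2\nu})$ for $1<\nu<2$. For $\nu>2$ the distance to $H$ does not vanish, although weak convergence holds for every Matérn field.

The bounds are uniform over any family satisfying (7) with the same $\nu$ and the same constants. Under (8), the block maxima experiment and the Brown-Resnick experiment are therefore asymptotically equivalent in Le Cam's sense. Every estimator, test or posterior, based on any set of sites, has asymptotically the same distribution in both.

When (8) fails, some test distinguishes the two with nonvanishing advantage, though a particular estimator may still behave well. For $\nu\ge1$ we have not determined the exact distance to the larger class $\mathcal G$.

## A Technical Proofs

### Proof of Lemma 2

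Let $Y$ be a maximum of centered Gaussian variables with variances at most $\sigma^2$. Then, for $y\ge0$,

$$
\mathbb Ee^{bY}\le e^{b\mathbb EY+b^2\sigma^2/2},\qquad\mathbb P(Y>\mathbb EY+y)\le\Psi(y/\sigma).
$$

The first bound is Gaussian concentration. The second is the isoperimetric inequality, combined with the fact that the median of $Y$ is at most its mean (Kwapień, 1994). We also have, for every real $x$,

$$
m\Psi(b+x/b)=\int_x^\infty e^{-z-z^2/(2b^2)}dz\le e^{-x}.
$$

Part (a) follows with $Y=\max_SX$, since $\Lambda(\max_S\xi>u)=e^{-u}\,\mathbb Ee^{bY-b^2/2}$.

For (b), take $Y=\max_{s\in S,t\in S'}(X_s+X_t)/2$ and $\sigma^2=1-D^2/(4b^2)$. Put $z=(u+u'+w(S)+w(S'))/2$. The $\Lambda$-mass is at most

$$
e^{(u+u')/2}\,\mathbb Ee^{bY-b^2/2}\le e^{z-D^2/8}.
$$

If $z\le b^2/2$, the $\mu$-mass is at most $m\Psi((b-z/b)/\sigma)\le e^{z-D^2/16}$, because $1/\sigma\ge1+D^2/(8b^2)$. If $z>b^2/2$, it is at most $m\le e^{3b^2/4}\le e^{2z-D^2/16}$, because $D\le2b$.

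For (c), condition on $X_o$ with $o=o_j$. This represents $\mu$ as the image of $e^{-x-x^2/(2b^2)}dx\otimes\mathbb P$ under

$$
\xi_s=\rho(s,o)x+V_s,\qquad V_s=W_s+\frac{d(s,o)^2}{2b}X_o-\frac{d(s,o)^2}2 .
$$

By (2), there is $C_0$ such that $\min_{T_j}V\ge-C_0$ with probability at least $1/2$. Integrate over $x\in[C_0+1-u,\,C_0+2-u]$. There $|x|\le2b$, and $|x-\rho(s,o)x|\le1$ on $T_j$. This gives mass at least $ce^u$. For $\Lambda$, use (1) in the same way. ∎

### Proof of Lemma 3

Realize $P_\mu$ from the first $m'$ fields, where $m'$ is an independent Poisson variable with mean $m$. Write $\xi_i=b(X_i-b)$. The two maxima agree on $T_j$ if the following three events occur.

1. $m'\ge m/2$.
2. Some $i\le m/2$ has $\min_{T_j}\xi_i\ge-b$.
3. No $i$ with $m\wedge m'<i\le m\vee m'$ has $\max_{T_j}\xi_i>-b$.

By Chebyshev's inequality and Lemma 2, the failure probabilities are at most $4/m$, $\exp(-ce^b)$ and $Ce^{2b}m^{-1/2}$. Their sum is $o(m^{-1/3})$. Sum over the $n$ cells. ∎

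### Proof of the upper bound in Theorem 1(b)

Take $\bar X,v,\kappa$ for the whole of $T$, and define

$$
\eta^*(t)=\max_{i\ge1}\Big\{U_i+bX_i(t)-\frac{b^2}2-\frac{(\bar X_i-\sup_TX_i+\kappa b)^2}{2v}-\frac{\log v}2\Big\}. \tag{9}
$$

This process is max-stable with unit-scale Gumbel margins.

For infinite $T$, use a continuous version of $X$, and let $\bar X$ be the residual of $X_t$ after projection on the closed span of the increments. Along increasing finite sets with dense union, $\bar X$, $v$ and $\sup X$ converge. So do the finite-dimensional laws of (9), by dominated convergence. Since $h$ is lower semicontinuous under weak convergence, it suffices to treat finite $T$.

The intensity of (9) is $\Lambda^*=\varrho_T(\xi-\max_T\xi)\,\Lambda$. Both $\mu$ and $\Lambda^*$ are at most $v_0^{-1/2}\Lambda$.

We first check Lemma 2(c) for $\Lambda^*$. In (1) with base site $o_j$, put $V_s=W_s-d(s,o_j)^2/2$ and $B_r=B(o_j,r)$. Then

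$$
A\Big(\xi-\max_T\xi\Big)=\sqrt\kappa Z-b^{-1}\max_TV,\qquad 0\le\max_TV\le\sum_{r\ge0}\Big(\max_{B_{r+1}}W-\frac{r^2}2\Big)_+ .
$$

The last sum has bounded mean by (2). So with probability at least $1/2$ the density of $\Lambda^*$ is at least $c$ and $\min_{T_j}V\ge-C$. Integrating over $x$ gives Lemma 2(c).

Next put

$$
z_r=b\wedge\max_{B_r}\xi,\qquad z_\infty=b\wedge\max_T\xi,\qquad\mu^\circ=\varrho_T(\xi-z_\infty)\,\Lambda .
$$

The measures $\mu^\circ$ and $\Lambda^*$ differ only on $\{\max_T\xi>b\}$. By Lemma 2(a), $\|\mu^\circ-\Lambda^*\|\le CNe^{-b}$.

Fix $f$ with all $u_i\le b$, and let $E_j$ be as in the proof of part (a). We apply Lemma 4 to $\alpha=\mu|_{E_j}$ and $L=d\mu^\circ/d\mu$. Define

$$
D_r(z)=\frac{\varrho_{B_r}(\xi-z)}{\varrho_{B_r}(\xi)}=\exp\Big\{\frac{2Az/b-z^2/b^2}{2v(B_r)}\Big\},
$$

with $A$ taken for $B_r$ and with $B_\infty=T$. Then $L=D_\infty(z_\infty)$.

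For constant $z$ we have $D_\infty(z)\mu=e^{-z}\mu(\cdot-z)$, so $\mathbb E_\mu[D_\infty(z)\mid\mathcal F_r]=D_r(z)$. The conditional laws are Gaussian and both sides are continuous in $z$, so this identity extends to $\mathcal F_r$-measurable $z$. Telescoping gives

$$
L_r=D_r(z_r)+\sum_{n\ge r}\mathbb E_\mu\big[D_{n+1}(z_{n+1})-D_{n+1}(z_n)\mid\mathcal F_r\big]. \tag{10}
$$

On $E_j$, for $n\le r$, we have $|z_n|\le b$ and $|z_n|\le|x|+\max_{B_r}|W|$. With $C_1=1/v_0$, Lemma 1 therefore gives

$$
|D_r(z_n)-1|\le Cb^{-1}\varepsilon_j(r)^{1/2}\,\Xi_r .
$$

The $n$th difference in (10) vanishes unless $z_{n+1}\ne z_n$. Applying (3) with the constant threshold $-u_j$ shows that

$$
\mu(E_j\cap\{z_{n+1}\ne z_n\})\le Ce^{2u_j-cn^2}.
$$

Now (4), the bound $\mu\le C\Lambda$ and Hölder's inequality yield

$$
\|L_r-1\|_4\le\frac{Ce^{u_j/2}}b\Big(r^2\varepsilon_j(r)^{1/2}+\sum_{n>r}e^{-cn^2}\varepsilon_j(n)^{1/2}\Big).
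$$

Also $\|L_1-1\|_2\le\mu(E_j)^{1/4}\|L_1-1\|_4$. Insert these bounds and (3) into Lemma 4, square, and sum over $j$. The term $CNe^{-b}$ is absorbed because $\varepsilon_j(1)\ge b^{-2}$. We obtain

$$
h^2(\mu^f,\Lambda^{*f})\le\frac C{b^2}\sum_jS_j\sum_re^{-cr^2}\varepsilon_j(r).
$$

Lemmas 5 and 3 complete the proof. ∎

### Proof of Lemma 8

For a Schwartz function $F$ put $\|F\|_*^2=\int|\hat F(\omega)|^2(1+|\omega|)^{p+2\nu}d\omega$. Let $Y=\sum c_sX_s$ have standard deviation $\sigma$. Fourier inversion, the Cauchy-Schwarz inequality and (7) give the first of the following bounds, and scaling gives the second:

$$
\Big|\sum c_sF(s)\Big|\le C\sigma\|F\|_*,\qquad\|F(\cdot/\delta)\|_*\le\delta^{-\nu}\|F\|_*\quad(\delta\le1). \tag{11}
$$

Taking $F=1$ on $[0,1]^p$ proves $v([0,1]^p)\ge c$.

For three equally spaced points, let $Y$ be their second difference. Its covariance with the middle value has magnitude of order $\gamma(\delta)$. Its variance is at most $C\int\min\{1,\delta^4|\omega|^4\}g(\omega)\,d\omega$. This has order $\delta^{2\nu}$, $\delta^4\log(1/\delta)$ or $\delta^4$ according as $\nu<2$, $\nu=2$ or $\nu>2$. The lower bound follows.

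The upper bound is trivial if $\nu>2$ or $\delta>1/2$. Otherwise let $\sum c_s=0$, with all $|s|\le\delta$. We must show that $|\mathrm{Cov}(X_0,Y)|\le C\sigma q(\delta)^{1/2}$.

By the Cauchy-Schwarz inequality, frequencies $|\omega|>1/\delta$ contribute at most $C\sigma\delta^\nu$ to the covariance. The other frequencies contribute $\sum c_sI(s)$, where

$$
I(s)=\int_{|\omega|\le1/\delta}(\cos(\omega\cdot s)-1)g(\omega)\,d\omega .
$$

Let $\chi$ be smooth, equal to 1 on the unit ball and supported in the ball of radius 2. On that support, $z\mapsto I(\delta z)$ and each of its derivatives are $O(\gamma(\delta))$. Applying (11) to $I\chi(\cdot/\delta)$ bounds the contribution by $C\sigma\gamma(\delta)\delta^{-\nu}$. This proves the claim for $\nu<2$.

For $\nu=2$, let $Q$ be the quadratic Taylor term of $I$. Its coefficients are bounded. The same argument bounds the contribution of $I-Q$ by $C\sigma\delta^2\log(1/\delta)$. To treat $Q$, let $\delta_i=2^i\delta$, $i\ge0$, run over the $n\asymp\log(1/\delta)$ values not exceeding 1. Put

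$$
F=\frac1n\sum_iQ\,\chi(\cdot/\delta_i).
$$

Then $F=Q$ on the ball of radius $\delta$, and

$$
|\hat F(\omega)|\le\frac Cn\sum_i\frac{\delta_i^{p+2}}{(1+\delta_i|\omega|)^{p+3}}\le\frac Cn\,\frac{\min\{1,(\delta|\omega|)^{-1}\}}{(1+|\omega|)^{p+2}} .
$$

Hence $\|F\|_*^2\le C/n$, and (11) gives $\kappa\le C/\log(1/\delta)$. ∎
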